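# Sharp switching bounds for adaptive learning in two-player Stackelberg games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Stackelberg leader that estimates an affinely parameterized follower strategy while descending its predicted cost over a compact convex set. The estimator is turned on and off by hysteresis at the error levels $\varepsilon$ and $q\varepsilon$. This scheme, due to Yang, Poovendran, and Hespanha, is known to switch finitely many times, and we determine how many. For fixed gains, fixed $q\in(0,1)$, and a model containing the follower's strategy, the worst-case number of switches has order $\varepsilon^{-5/2}$ for continuously differentiable data. The order is $\varepsilon^{-7/3}$ if the derivatives are Lipschitz, $\varepsilon^{-13/6}$ if the predicted cost is also convex, and $\varepsilon^{-2}$ if it is strongly convex. Each order is attained for all small $\varepsilon$ by a single low-dimensional game, from initial states depending on $\varepsilon$. We also show that the worst-case time needed to bring both the observation error and the projected gradient below $\varepsilon$ has order $\varepsilon^{-3}$ in the first three classes and $\varepsilon^{-2}$ in the last.

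## I. Introduction

A decision maker facing an unknown opponent often has to act on a model that is still being fitted. Its actions determine the data from which it learns, and every revision of the model changes the objective that it is optimizing. Hysteresis is a standard way to keep the switching in such adaptive loops from becoming infinitely fast [1].

Yang, Poovendran, and Hespanha [2] brought this device to Stackelberg games. Their leader runs projected gradient descent on a predicted cost. Its estimator starts when the observation error reaches $\varepsilon$, and stops when the error falls to a lower threshold, which we write as $q\varepsilon$. They prove that the estimator eventually stops for good. In this paper, we ask *how many times it is restarted before that happens*. No count is stated in [2]. The proof given there yields $O(\varepsilon^{-3})$, which is the best earlier bound that we know.

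Two lines of work are close to this question. In supervisory control, Hespanha, Liberzon, and Morse [3] bound the number of switches of a hysteresis logic by the variation of its inputs. In error-driven learning, the arguments of Novikoff [4] and Yakubovich [5] give $O(\varepsilon^{-2})$ corrections at margin $\varepsilon$, and Ho, Le, Doyle, and Yue [6] bound the mistakes of an adaptive controller by the path length of its estimate. The learning bounds charge each event to a definite movement of the estimate. That argument fails here, because the leader's own motion can remove the observation error before the estimate has moved appreciably.

Our main contribution is the exact worst-case exponent in four nested classes of games, for fixed gains, fixed $q$, and a correctly specified model.

| Class | Hypothesis | Switches | Time to accuracy $\varepsilon$ |
|---|---|---|---|
| $\mathcal G_1$ | $C^1$ data, as in [2] | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ |
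| $\mathcal G_2$ | and Lipschitz derivatives | $\varepsilon^{-7/3}$ | $\varepsilon^{-3}$ |
| $\mathcal G_3$ | and convex predicted cost | $\varepsilon^{-13/6}$ | $\varepsilon^{-3}$ |
| $\mathcal G_4$ | and strongly convex predicted cost | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

Thus the classical order $\varepsilon^{-2}$ can fail even for convex costs, while the order $\varepsilon^{-3}$ is never reached by the number of switches.

In Section III, we bound the energy that the estimator can pass to the leader and the amount by which the leader can turn. In Section IV, we derive the upper bounds, together with two ways of restoring the order $\varepsilon^{-2}$.

In Section V, we construct matching games. For the exponents $7/3$ and $13/6$, the cost has degree at most two, and the projection makes the leader zigzag along the edges of a thin antiprism. Section VI treats the time to accuracy, and Section VII lists the questions that remain.

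*Notations:* Gradients are column vectors. We identify $\mathbb R^2$ with $\mathbb C$, write $\langle x,x'\rangle:=\operatorname{Re}(x\overline{x'})$, and let $\mathbb D$ be the closed unit disk. For a closed convex set $S$, the tangent and normal cones at $x$ are $T_S(x)$ and $N_S(x)$, and $[g]_{T_S(x)}$ is the projection of $g$ onto the former. By Moreau's decomposition,
$$
p=[g]_{T_S(x)}\iff p\in T_S(x),\quad g-p\in N_S(x),\quad p^\top(g-p)=0. \tag{1}
$$
The symbol $\asymp$ means equality up to positive factors that stay bounded above and below as the threshold tends to zero.

## II. Problem formulation

The leader chooses $r\in\mathcal R\subset\mathbb R^{n_r}$ and pays $J(r,a)$. The follower replies with $a=f(r)$, which minimizes a continuous cost $H(\cdot,r)$ over a compact set $\mathcal A\subset\mathbb R^{n_a}$. The leader knows a model $\hat f$ such that $f=\hat f(\theta,\cdot)$ for an unknown $\theta\in\Theta\subset\mathbb R^{n_\theta}$. The word *game* refers to all these data.

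**Assumption 1** (Regularity). The sets $\mathcal R$ and $\Theta$ are compact and convex. The functions $J$ and $\hat f$ are $C^1$ on their ambient Euclidean spaces, and $\hat f$ is affine in its first argument.

Given an estimate $\hat\theta$, the *predicted cost* is $\hat J(r,\hat\theta):=J(r,\hat f(\hat\theta,r))$, and the *observation error* is
$$
e=E(r,\hat\theta):=\begin{bmatrix}\hat f(\hat\theta,r)-f(r)\\ \hat J(r,\hat\theta)-J(r,f(r))\end{bmatrix}=K(\hat\theta-\theta). \tag{2}
$$
The last equality is [2, Lemma 1], with
$$
K:=\begin{bmatrix}I\\ \int_0^1\nabla_aJ\big(r,s\hat f(\hat\theta,r)+(1-s)f(r)\big)^\top ds\end{bmatrix}D_\theta\hat f(r).
$$
For gains $\lambda_\theta,\lambda_r>0$, the algorithm of [2] is
$$
\dot{\hat\theta}=\big[-\lambda_\theta\sigma K^\top e\big]_{T_\Theta(\hat\theta)}, \tag{3}
$$
$$
\dot r=\big[-\lambda_r\nabla_r\hat J(r,\hat\theta)\big]_{T_{\mathcal R}(r)}. \tag{4}
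$$
Fix $q\in(0,1)$ and $\varepsilon\in(0,1]$. The right-continuous signal $\sigma$ equals $1$ when $\|e\|\ge\varepsilon$, equals $0$ when $\|e\|\le q\varepsilon$, and otherwise keeps its previous value. If the initial error lies between the thresholds, then $\sigma(0)=1$. Maximal intervals with $\sigma=1$ and $\sigma=0$ are called *on-phases* and *off-phases*.

A solution is an absolutely continuous curve in $\Theta\times\mathcal R$ satisfying (3) and (4) almost everywhere. Solutions exist from every initial state and can be continued to $[0,\infty)$ [2, Lemma 3 and its proof]. They are Lipschitz, so their switching times do not accumulate.

**Definition 1** (Switching count). We denote by $N(\varepsilon)$ the supremum, over all initial states and solutions, of the number of discontinuities of $\sigma$.

**Definition 2** (Classes of games).

1. $\mathcal G_1$ consists of the games satisfying Assumption 1.
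2. $\mathcal G_2\subset\mathcal G_1$ requires the derivatives of $J$ and $\hat f$ to be locally Lipschitz.
3. $\mathcal G_3\subset\mathcal G_2$ requires $\hat J(\cdot,\hat\theta)$ to be convex on $\mathcal R$ for all $\hat\theta\in\Theta$.
4. $\mathcal G_4\subset\mathcal G_3$ requires strong convexity, uniformly in $\hat\theta\in\Theta$.

## III. Estimation and optimization bounds

Let $\gamma:=\lambda_r/\lambda_\theta$, and suppose that $\gamma\le\bar\gamma$ for a fixed $\bar\gamma$. In this section and the next, we rescale time so that $\lambda_\theta=1$ and $\lambda_r=\gamma$. The positive constants $C$ and $c$ depend only on the game, $q$, and $\bar\gamma$.

### A. Parameter estimation

We start from the Lyapunov inequality of [2] and follow its effect on the leader.

**Lemma 1.** *Under Assumption 1, every solution satisfies*
$$
\int_0^\infty\sigma\le\frac C{\varepsilon^2},\qquad \int_0^\infty\|\dot{\hat\theta}\|\le\frac C\varepsilon,\qquad \int_0^\infty\|\dot{\hat\theta}\|^2\le C, \tag{5}
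$$
$$
W:=\int_0^\infty\|\dot r\|^2\le\frac{C\gamma}{\varepsilon}. \tag{6}
$$

*Proof.* From (1)–(3),
$$
\frac d{dt}\|\hat\theta-\theta\|^2\le-2\sigma\|e\|^2, \tag{7}
$$
so $\int\sigma\|e\|^2\le C$. This gives (5), since $\|\dot{\hat\theta}\|\le C\sigma\|e\|$, and $\|e\|\ge q\varepsilon$ whenever $\sigma=1$. Next, (1) and (4) imply
$$
\|\dot r\|^2=-\gamma\nabla_r\hat J^\top\dot r=\gamma\Big(\nabla_\theta\hat J^\top\dot{\hat\theta}-\frac{d\hat J}{dt}\Big). \tag{8}
$$
Integration yields (6). ∎

### B. Cost minimization

The projection in (4) allows $\dot r$ to jump even when the data are smooth. However, a jump costs speed, and speed can be regained only at a limited rate. The next lemma quantifies this. Its first part is the usual speed estimate for monotone evolutions [7]. Its second part uses the mechanism behind the half-derivative time regularity of the velocity in convex gradient flows [8].

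Let $\mathcal T$ be the full-measure set of positive times at which $r$ is differentiable and (4) holds.

**Lemma 2.** *Consider a game in $\mathcal G_2$. Let $L$ be a Lipschitz constant of $\nabla_r\hat J$ in $\hat\theta$. Let $\mu\in\mathbb R$ be such that $\hat J(\cdot,\hat\theta)+\frac\mu2\|\cdot\|^2$ is convex on $\mathcal R$ for all $\hat\theta\in\Theta$.*

1. *For $s<s'$ in $\mathcal T$,*
$$
\|\dot r(s')\|^2-\|\dot r(s)\|^2\le2\gamma\int_s^{s'}\big(\mu\|\dot r\|^2+L\|\dot{\hat\theta}\|\|\dot r\|\big). \tag{9}
$$
2. *Suppose that $\mu\ge0$. For nonoverlapping intervals $[s_i,s_i+\tau_i]$ with $s_i\in\mathcal T$ and $\tau_i>0$, put*
$$
\omega_i:=\Big\|\frac{r(s_i+\tau_i)-r(s_i)}{\tau_i}-\dot r(s_i)\Big\|.
$$
*Then*
$$
\sum_i\omega_i^2\le C\big(\gamma^2+\gamma\mu W+\gamma\sqrt W\big). \tag{10}
$$

*Proof.* See Appendix A.

## IV. Switching analysis

The preceding estimates give the following upper bounds.

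**Theorem 1.** *For a game in $\mathcal G_k$, all $\gamma\le\bar\gamma$, and all $\varepsilon\in(0,1]$,*
$$
N(\varepsilon)\le\frac C{\varepsilon^2}\times
\begin{cases}
1+(\gamma/\varepsilon)^{1/2},&k=1,\\
1+(\gamma^2/\varepsilon)^{1/3},&k=2,\\
1+(\gamma^3/\varepsilon)^{1/6},&k=3,\\
1,&k=4.
\end{cases}
$$

*Proof.* By (5), every on-phase ends. It suffices to bound the size $M$ of any finite collection of on-phases $[t_i,t_i')$ with $t_i>0$. Each satisfies $\|e(t_i)\|=\varepsilon$ and $\|e(t_i')\|=q\varepsilon$.

First, let $k=1$. As $E$ is Lipschitz on $\mathcal R\times\Theta$,
$$
M(1-q)\varepsilon\le C\int_0^\infty\sigma\big(\|\dot{\hat\theta}\|+\|\dot r\|\big).
$$
The Cauchy–Schwarz inequality and (5) give
$$
M\le C\varepsilon^{-2}\big(1+\sqrt W\big), \tag{11}
$$
and the claim follows from (6).

Second, let $k=4$. We can take $\mu<0$ in (9). Since $\|\dot r\|\le C\gamma$, letting $s\to0$ and $s'\to\infty$ gives $|\mu|W\le C\gamma+C\sqrt W$. As $W$ is finite, $W\le C$, and (11) applies.

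Finally, let $k\in\{2,3\}$. The point is that the error is increasing just before an on-phase, so a short on-phase requires a turn. Put $e_i:=e(t_i)/\varepsilon$. On the preceding off-phase, we have $e_i^\top e<\varepsilon=e_i^\top e(t_i)$. Hence $e_i^\top\dot e>0$ on a set of positive measure in every left neighborhood of $t_i$. Since $\hat\theta$ is constant on that off-phase, we can choose $s_i\in\mathcal T$ in its interior with
$$
t_i-s_i\le t_i'-t_i,\qquad e_i^\top e(s_i)\ge\tfrac{1+q}2\varepsilon,\qquad e_i^\top D_rE\big(r(s_i),\hat\theta(s_i)\big)\,\dot r(s_i)\ge0. \tag{12}
$$
The intervals $[s_i,t_i']$ are disjoint. By (5), their lengths $\tau_i$ satisfy $\sum\tau_i\le C\varepsilon^{-2}$.

Let $\Delta_ir$ and $\Delta_i\hat\theta$ be the increments over $[s_i,t_i']$. As $D_rE$ is Lipschitz,
$$
e(t_i')-e(s_i)=D_rE\big(r(s_i),\hat\theta(s_i)\big)\Delta_ir+O\big(\|\Delta_ir\|^2+\|\Delta_i\hat\theta\|\big).
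$$
Take the inner product with $-e_i$. Using (12), $e_i^\top e(t_i')\le q\varepsilon$, and $\|\Delta_ir-\tau_i\dot r(s_i)\|=\tau_i\omega_i$, we get
$$
\tfrac{1-q}2\varepsilon\le C\big(\|\Delta_i\hat\theta\|+\|\Delta_ir\|^2+\tau_i\omega_i\big).
$$
Thus one of the three terms in parentheses is at least $c\varepsilon$. Let $M_1,M_2,M_3$ count the indices of each kind. Then $M_1\le C\varepsilon^{-2}$ by (5). Also,
$$
M_2(c\varepsilon)^{1/2}\le\sum\|\Delta_ir\|\le\Big(W\sum\tau_i\Big)^{1/2}\le C\varepsilon^{-3/2},
$$
so $M_2\le C\varepsilon^{-2}$. Hölder's inequality gives
$$
M_3(c\varepsilon)^{2/3}\le\sum(\tau_i\omega_i)^{2/3}\le\Big(\sum\tau_i\Big)^{2/3}\Big(\sum\omega_i^2\Big)^{1/3},
$$
so $M_3\le C\varepsilon^{-2}(\sum\omega_i^2)^{1/3}$.

For $k=2$, (6) and (10) give $\sum\omega_i^2\le C(1+\gamma^2/\varepsilon)$. For $k=3$, we take $\mu=0$ and obtain $\sum\omega_i^2\le C(1+(\gamma^3/\varepsilon)^{1/2})$. ∎

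**Corollary 1.** *The number of switches is $O(\varepsilon^{-2})$ under either of the following designs:*

1. *The game is in $\mathcal G_k$ with $k\le3$, and $\lambda_r/\lambda_\theta\le\varepsilon^{1/k}$.*
2. *The game is in $\mathcal G_1$, and the leader waits during on-phases, that is, $\lambda_r$ is replaced by $(1-\sigma)\lambda_r$ in (4).*

*Proof.* Item 1) follows from Theorem 1. For item 2), the proof of (5) does not use (4), and the term $\sigma\|\dot r\|$ vanishes in the derivation of (11). ∎

*Remark 1.* Any improvement on $\varepsilon^{-3}$ must use more about the leader than a bound on its speed. Take $\hat f(\hat\theta,r)=\hat\theta r$, $J\equiv0$, $\theta=0$, and $\hat\theta(0)=1$. Let $r$ run back and forth across $[0,2\varepsilon]$ at unit speed. Then $\hat\theta\ge1/2$ for a time of order $\varepsilon^{-2}$, during which every crossing causes a switch.

*Remark 2.* The exponent $7/3$ requires the projection. If a solution of a game in $\mathcal G_2$ stays in the interior of $\mathcal R$, then $\sum\omega_i^2/\tau_i\le\int\|\ddot r\|^2\le C/\varepsilon$. Therefore
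$$
M_3(c\varepsilon)^{1/2}\le\Big(\sum\tau_i\Big)^{3/4}\Big(\sum\omega_i^2/\tau_i\Big)^{1/4},
$$
and that solution has $O(\varepsilon^{-9/4})$ switches.

*Remark 3.* In the mismatched setting of [2, Sec. V], one has $e=K(\hat\theta-\theta)+e_f$. Suppose that $f$ is as smooth as the class requires of $\hat f$, and that $\|e_f\|\le q'\varepsilon$ for a fixed $q'<q$. Then (7) holds with the extra factor $1-q'/q$. The rest of the proof of Theorem 1 is unchanged, with constants depending also on $q'$ and on the smoothness bounds for $f$.

## V. Worst-case examples

Let $(\rho_1,\rho_2,\rho_3,\rho_4):=(5/2,\,7/3,\,13/6,\,2)$. None of these exponents can be lowered.

**Theorem 2.** *Fix $q\in(0,1)$, gains $\lambda_\theta,\lambda_r>0$, and $k\in\{1,2,3,4\}$. There is a game in $\mathcal G_k$, with $n_r\le5$, $n_a\le4$, and $n_\theta\le7$, such that*
$$
N(\varepsilon)\asymp\varepsilon^{-\rho_k}\qquad\text{as }\varepsilon\to0.
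$$
*For $k\ge2$, the cost $J$ is a polynomial of degree at most two, and $\hat f$ is affine in each argument. For $k=3$, the predicted cost is affine in $r$.*

Only the lower bounds remain to be proved. In each example, the estimate keeps moving the predicted optimum ahead of the leader, which circles after it. For $k\le3$, the leader maintains a speed of order $\varepsilon^{1/2}$ for a time of order $\varepsilon^{-2}$, while a transverse oscillation of size $\varepsilon$ operates the switch.

### A. A normal form

**Lemma 3.** *Let $\mathcal R$ be compact and convex, and let $\Theta$ be a closed ball centered at $0$. Let $U(r)$ and $\Phi(r)$ be scalar and matrix-valued $C^1$ functions, let $\|v\|^2=2$, and let $\Lambda>0$. Put*
$$
V(r,\hat\theta):=U(r)+v^\top\Phi(r)\hat\theta,\qquad\kappa:=\Lambda\gamma/2,\qquad\delta:=\varepsilon/\kappa.
$$
*There is a game, independent of $\varepsilon$, with $\hat J=\kappa V/2$, for which (3) and (4) become*
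$$
\dot{\hat\theta}=-\Lambda\sigma\Phi^\top\Phi\hat\theta,\qquad\dot r=[-\nabla_rV]_{T_{\mathcal R}(r)} \tag{13}
$$
*after a constant rescaling of time. Here $\sigma$ is driven by $\|\Phi\hat\theta\|$ with the thresholds $\delta$ and $q\delta$.*

*Proof.* Let $B:=\kappa(I-vv^\top/4)^{1/2}$, and define
$$
\hat f(\hat\theta,r):=B\Phi(r)\hat\theta,\qquad J(r,a):=\tfrac\kappa2\big(U(r)+v^\top B^{-1}a\big).
$$
Take $\mathcal A:=\hat f(\Theta\times\mathcal R)$ and $H(a,r):=\|a\|^2$. Then $f\equiv0$, and we set $\theta:=0$. We have
$$
K^\top K=\Phi^\top\big(B^2+\tfrac{\kappa^2}4vv^\top\big)\Phi=\kappa^2\Phi^\top\Phi,
$$
so $\|e\|=\kappa\|\Phi\hat\theta\|$. The projection in (3) is inactive because $\hat\theta^\top K^\top e\ge0$. The two equations carry the factors $\lambda_\theta\kappa^2$ and $\lambda_r\kappa/2$, whose ratio is $\Lambda$. ∎

From now on, we work with (13), take $\Theta$ of radius $100$, and let $\delta$ be sufficiently small.

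### B. One action set for all thresholds

Different thresholds need different geometries, which we place on different faces of a single action set. Let $b_j:=4^{-j}$ and $\xi^j:=(\sqrt{b_j},b_j)$. For $j\ge j_0\ge1$, let $P_j\subset\mathbb C\times\mathbb R$ be a compact convex set within Hausdorff distance $b_j$ of $\mathbb D\times\{0\}$. Define
$$
\mathcal R:=\overline{\operatorname{conv}}\bigcup_{j\ge j_0}P_j\times\{\xi^j\}.
$$
Write $r=(x,y,\xi)\in\mathbb C\times\mathbb R\times\mathbb R^2$ and $\hat\theta=(w,z,\zeta,p)\in\mathbb C\times\mathbb R\times\mathbb R\times\mathbb R^3$. We specify $\Phi$ and $v$ by
$$
\begin{gathered}
\Phi\hat\theta=(u,\ \zeta y,\ \phi),\qquad V=U+\operatorname{Re}u+\phi,\\
u:=w\bar x+(1+\mathrm i)z\xi_2,\qquad\phi:=p_0+p_1\xi_1+p_2\xi_2.
\end{gathered} \tag{14}
$$

Fix $j$, and put $b:=b_j$, $P:=P_j$, and $\beta:=(1+\mathrm i)b$. Setting $\xi=\xi^j$ and $\phi=0$ gives the *reduced system*
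$$
\begin{gathered}
u=w\bar x+z\beta,\qquad\dot w=-\Lambda\sigma ux,\qquad\dot z=-\Lambda\sigma\langle\beta,u\rangle,\\
\dot\zeta=-\Lambda\sigma\zeta y^2,\qquad(\dot x,\dot y)=[g]_{T_P(x,y)},\qquad g:=(-w,0)-\nabla_{x,y}U,
\end{gathered} \tag{15}
$$
where $\sigma$ is driven by $\|(u,\zeta y)\|$. This system has the form (13), so it has solutions.

The first line of (15) gives $\dot u=-\Lambda\sigma(|x|^2u+\langle\beta,u\rangle\beta)+w\dot{\bar x}$. For any constant $\beta\in\mathbb C$, that line also implies, almost everywhere,
$$
\frac d{dt}|u|\le-\Lambda\sigma|x|^2|u|+|w||\dot x|, \tag{16}
$$
$$
\frac d{dt}\big(|w|^2+z^2\big)=-2\Lambda\sigma|u|^2. \tag{17}
$$

**Lemma 4.** *Suppose that $\nabla_\xi U=0$ on $P\times\{\xi^j\}$. Consider a solution of (15) with $|z|\le2$ and $\|g\|\le2$ on $[0,T]$. Together with the constants $\xi=\xi^j$ and $p=24(b,-2\sqrt b,1)$, it solves (13) on $[0,T]$. Moreover, $[-\nabla_rV]_{T_{\mathcal R}(r)}=([g]_{T_P(x,y)},0)$ throughout this interval.*

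*Proof.* See Appendix B.

### C. Zigzag motion: the cases $k=1,2,3$

Set $\Lambda:=1$, $A:=2^{17}/q$, and $\eta_j:=Ab_j^2$. Given $\delta$, select $j$ so that $\eta:=\eta_j$ satisfies
$$
4\delta\le\eta<64\delta.
$$
In particular, $b\asymp\delta^{1/2}$. Start (15) from $x=1$, $y=0$, $z=\zeta=1$, and $w=-\beta$, so that $u=0$.

For each $k$, we will choose $U$, the sets $P_j$, and a closed *track* $\Gamma\subset P$ containing $(1,0)$, on which $0\le y\le\eta$ and $|x|=1-o(1)$. Let $T:=10^{-4}\delta^{-2}$, and let $t^*\le T$ be the largest time such that
$$
(x,y)\in\Gamma,\qquad|u|\le q\delta/2,\qquad|z-1|\le1/4,\qquad\zeta\ge1/2 \tag{18}
$$
on $[0,t^*]$. On this interval, $u=O(b^2)$ and
$$
-w=\big((1+\mathrm i)zb-u\big)/\bar x,\qquad|w|\le2b. \tag{19}
$$

We will verify two properties:

- **(P1)** On $[0,t^*]$, we have $|\dot x|\le2b$ and $\|g\|\le2$. The leader also remains on $\Gamma$ for some time after $t^*$.
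- **(P2)** There is a number $\tau\asymp\delta^{\rho_k-2}$ such that every closed subinterval of $[0,t^*]$ of length $\tau$ contains a time with $y=0$, and a set of measure at least $\tau/32$ on which $y\ge\eta/2$.

First, we show that these properties imply the lower bound. By (18), $y=0$ forces $\sigma=0$. Likewise, $y\ge\eta/2$ forces $\zeta y\ge\delta$ and hence $\sigma=1$. Since $\tau\le1$, (P2) gives
$$
\int_s^t\sigma\ge\frac{t-s-1}{32}\qquad(0\le s\le t\le t^*).
$$
Using $|x|^2\ge1/2$ and $|w||\dot x|\le4b^2$ in (16), we obtain
$$
|u(t)|\le4b^2\int_0^t\exp\Big(-\frac{t-s-1}{64}\Big)ds\le512b^2<q\delta/4.
$$
Next, (17) gives $|z^2-1|\le4b^2+\delta^2T$, and (15) gives $\zeta\ge\exp(-\eta^2T)>1/2$. Thus the three inequalities in (18) are strict at $t^*$. Together with (P1), this forces $t^*=T$.

Lemma 4 now lifts the solution to the full game. By (P2), it switches at least $\lfloor T/\tau\rfloor\asymp\delta^{-\rho_k}$ times. It remains to construct the tracks, for which we take $j_0$ sufficiently large.

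**The case $k=1$.** Let $P_j:=\mathbb D\times[0,\eta_j]$, $\Gamma:=\partial\mathbb D\times[0,\eta]$, and $m_j:=\lfloor1/(8\eta_j)\rfloor$. Choose $\chi\in C_c^\infty((1/2,2))$ equal to $1$ near $1$, and $\chi_0\in C_c^\infty(\mathbb R)$ with $\chi_0(s)=s$ near $[0,1]$. Define
$$
U:=-\sum_{j\ge j_0}b_j\eta_j\,\chi(\xi_2/b_j)\,\chi(|x|)\,\chi_0(y/\eta_j)\cos(m_j\arg x).
$$
The $j$th term has $C^1$ norm $O(b_j)$, so $U$ is $C^1$. Near $\xi^j$, only that term is present, and it does not depend on $\xi$.

On $\Gamma$, write $x=\exp(\mathrm i\psi)$ and $m:=m_j$. By (19), the radial component of $g$ is $zb-\operatorname{Re}u>0$. By continuity, $|x|$ cannot decrease near a time at which (18) holds, so the leader stays on $\Gamma$. Its angular velocity is
$$
\dot\psi=zb-\operatorname{Im}u-bmy\sin(m\psi)\in[b/2,2b].
$$
Also, $\dot y=b\cos(m\psi)$, except that $y$ is stopped at the ends of $[0,\eta]$. As $g=O(b)$, this proves (P1).

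Each full arc on which $\cos(m\psi)\ge1/2$ takes a time at least $\pi/(3mb)\ge8\eta/b$ to traverse. On such an arc, $y$ reaches $\eta$ within the time $2\eta/b$ and then stays there. In the same way, $y$ reaches $0$ on each full arc with $\cos(m\psi)\le-1/2$.

Take $\tau:=192\eta/b\asymp\delta^{1/2}$. Since $m\ge1/(9\eta)$, the phase $m\psi$ advances by more than $8\pi/3$ in the time $\tau$. It therefore covers a full arc of each kind. As $6\eta/b=\tau/32$, (P2) follows.

**The cases $k=2,3$.** Let $U:=-\mu|x|^2/2$, with $\mu=1$ for $k=2$ and $\mu=0$ for $k=3$. For each $j$, choose an integer $m$ such that $\alpha:=\pi/m$ and $\ell:=2\sin(\alpha/2)$ satisfy
$$
\ell_*\le\ell\le2\ell_*,\qquad\ell_*^3:=\frac{8\eta^2b}{\mu+b}. \tag{20}
$$
Thus $\ell\asymp b^{5/3}$ for $k=2$, and $\ell\asymp b^{4/3}$ for $k=3$. In both cases, $\eta=o(\ell)$ and $\ell=o(b)$.

Let $P_j$ be the antiprism whose $l$th vertex is $(\exp(\mathrm il\alpha),0)$ for even $l$ and $(\exp(\mathrm il\alpha),\eta)$ for odd $l$. Its Hausdorff distance from $\mathbb D\times\{0\}$ is at most $\ell+\eta\le b$. Let $\Gamma$ be the closed polygon joining consecutive vertices.

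The force $g=(G,0)$, with $G:=\mu x-w$, is horizontal. After a rotation and possibly the reflection $y\mapsto\eta-y$, any given edge of $\Gamma$ runs from $(\exp(-\mathrm i\alpha/2),0)$ to $(\exp(\mathrm i\alpha/2),\eta)$. The next lemma says when a horizontal force makes the leader follow this edge.

**Lemma 5.** *Suppose that $G=G_1+\mathrm iG_2$ satisfies $G_1,G_2>0$ and $2G_2\eta^2\le G_1\ell^3$. At every point of the above edge other than its terminal vertex,*
$$
[(G,0)]_{T_P}=\frac{G_2\ell}{\ell^2+\eta^2}\,(\mathrm i\ell,\eta). \tag{21}
$$

*Proof.* See Appendix C.

Consider a time at which (18) holds. Use the coordinates of the current edge, choosing the outgoing edge at a vertex. Then $x=1+O(\ell)$, and (19) gives
$$
G_1>(\mu+b)/2,\qquad b/2<G_2<2b.
$$
These inequalities persist for a short time by continuity. By (20), they imply the hypotheses of Lemma 5.

Regard $g$ as a given function of time along the solution. The equation $(\dot x,\dot y)=[g(t)]_{T_P(x,y)}$ has at most one solution from each point, by (1) and the monotonicity of $N_P$. The motion along the edge with velocity (21) is a solution, so the leader follows it. Consequently, the leader traverses the edges of $\Gamma$ in order until some time after $t^*$. The fraction of an edge covered per unit time lies in $[b/(4\ell),\,2b/\ell]$. As $|G|\le1+2b$, this proves (P1).

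Each edge takes a time at most $4\ell/b$, and its upper half takes at least $\ell/(4b)$. An interval of length $\tau:=8\ell/b$ contains a complete traversal of an edge. Since $\tau\asymp\delta^{1/3}$ for $k=2$ and $\tau\asymp\delta^{1/6}$ for $k=3$, (P2) follows.

### D. Circular motion: the case $k=4$

Here the estimator itself ends each on-phase. We state the argument in a form that will also serve in Section VI.

**Lemma 6.** *Let $\Lambda=64/q$, $b\in[4\delta,16\delta]$, $\nu\in\{b,1\}$, and $\beta=\nu+\mathrm ib$. Couple the first line of (15) with*
$$
x=\exp(\mathrm i\psi),\qquad\dot\psi=zb-\operatorname{Im}u,
$$
*and let $\sigma$ be driven by $|u|$. Start from $x=z=1$ and $w=-\beta$. There is a constant $c>0$, depending only on $q$, such that for small $\delta$,*
$$
|u|\le\delta,\qquad|z-1|\le1/4,\qquad\dot\psi\ge2\delta
$$
*on $[0,c/(\nu\delta^2)]$. This interval contains at least $\lfloor c/(\pi\delta^2)\rfloor$ switches.*

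*Proof.* While the first two inequalities hold, we have $2\delta\le\dot\psi\le21\delta$ and $\nu/2\le|w|=|z\beta-u|\le3\nu$. During an on-phase, (16) gives
$$
\frac d{dt}|u|\le-64\delta+63\delta=-\delta.
$$
Hence $|u|$ cannot exceed $\delta$, and each on-phase lasts at most one unit of time.

During an off-phase, $w$ and $z$ are constant. Thus $u$ moves along a circle of radius $|w|\ge2\delta$ at the angular speed $\dot\psi$. Its speed is at most $63\nu\delta$, so a completed off-phase lasts at least $(1-q)/(63\nu)$. As long as $|u|<\delta$, the angle covered is at most $2\arcsin(\delta/|w|)\le2\pi\delta/\nu$. Therefore an off-phase lasts at most $\pi/\nu$.

It follows that $\int_0^t\sigma\le63\nu t/(1-q)$. Since $|w|^2=z^2|\beta|^2+O(\delta)$, (17) yields $|z^2-1|\le C\delta+C\nu\delta^2t$. For small $c$ and $\delta$, the inequality for $z$ remains strict up to the time $c/(\nu\delta^2)$. Every phase in this interval lasts at most $\pi/\nu$, which gives the count. ∎

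For $k=4$, take $\Lambda=64/q$, $r=(x,\xi)\in\mathcal R:=\mathbb D\times[0,1]$, and $\hat\theta=(w,z,p_0,p_1)$. Replace (14) by
$$
\begin{gathered}
\Phi\hat\theta=(u,\phi),\qquad V=\tfrac14\|r\|^2+\operatorname{Re}u+\phi,\\
u:=w\bar x+z(1+\mathrm i\xi),\qquad\phi:=p_0+p_1\xi.
\end{gathered}
$$
The resulting game is in $\mathcal G_4$.

Set $\xi=b:=4\delta$ and $p=(b^2/2,-b/2)$. Then $\phi=0$ and $\partial_\xi V=0$, so $\xi$ and $p$ remain constant. On the unit circle, the force on $x$ is $(z(1+\mathrm ib)-u-\frac12)x$. Along the solution of Lemma 6 with $\nu=1$, its radial component is positive and its tangential component is $\dot\psi$. That solution therefore solves (13), and it has at least a constant multiple of $\delta^{-2}$ switches. This completes the proof of Theorem 2. ∎

## VI. Time to accuracy

The same estimates determine how long the leader may have to wait until its prediction is accurate and its action is nearly stationary for that prediction. Call a time *$\varepsilon$-accurate* if
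$$
\|e\|<\varepsilon\qquad\text{and}\qquad\big\|[-\nabla_r\hat J(r,\hat\theta)]_{T_{\mathcal R}(r)}\big\|<\varepsilon.
$$
By (5), the first requirement fails for a total time $O(\varepsilon^{-2})$. By (8), the same would be true of the second if the estimate were frozen. Coupling the two processes costs a full power of $\varepsilon$.

**Theorem 3.** *Fix $q$ and the gains.*

1. *For a game in $\mathcal G_1$, the times that are not $\varepsilon$-accurate have total measure $O(\varepsilon^{-3})$, uniformly over solutions. For a game in $\mathcal G_4$, their measure is $O(\varepsilon^{-2})$.*
2. *There are a game in $\mathcal G_3$ and a constant $c>0$ such that, for every small $\varepsilon$, some solution has no $\varepsilon$-accurate time in $[0,c\varepsilon^{-3}]$. The same holds for a game in $\mathcal G_4$ and the interval $[0,c\varepsilon^{-2}]$.*

*Proof.* In the time scale of Section III, the norm of the projected gradient is $\|\dot r\|/\gamma$ almost everywhere. Hence the measure in item 1) is at most $\int\sigma+W/(\gamma\varepsilon)^2$. Now use Lemma 1 and, for $\mathcal G_4$, the bound $W\le C$ from the proof of Theorem 1.

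For item 2), use (14) with $P_j=\mathbb D\times\{0\}$, $U=0$, and $\Lambda=64/q$. This game is in $\mathcal G_3$. Choose $j$ with $4\delta\le b_j<16\delta$, and set $\zeta=0$. Along the solution of Lemma 6 with $\nu=b=b_j$, the radial force $zb-\operatorname{Re}u$ is positive. Thus it solves (15), and Lemma 4 lifts it to the full game.

The projected gradient of $\hat J$ then has norm $\kappa\dot\psi/2\ge\kappa\delta=\varepsilon$ throughout an initial interval of length $\asymp\delta^{-3}$. The game of Section V-D gives the same inequality on an initial interval of length $\asymp\delta^{-2}$. ∎

## VII. Conclusion

This paper counted the switches of the adaptive Stackelberg algorithm of [2]. For fixed gains and a fixed ratio of thresholds, the worst-case exponents are $5/2$, $7/3$, $13/6$, and $2$ in the four classes considered. The excess over $2$ arises when the leader's motion, powered by the estimator, ends on-phases early. Slowing the leader sufficiently, or making it wait during adaptation, removes the excess.

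The lower bounds use initial states that depend on $\varepsilon$, and action sets that are not polytopes. We have not determined the exponent for a fixed initial state, or for smooth costs on a fixed simplex of routing decisions. It also remains open whether the dependence on the gain ratio in Theorem 1 is optimal.

## Appendix: Proofs of technical lemmas

### A. Proof of Lemma 2

For $h>0$, let $\Delta_hr(t):=r(t+h)-r(t)$, and define $\Delta_h\hat\theta$ in the same way. The monotonicity of $N_{\mathcal R}$ and the definitions of $\mu$ and $L$ give
$$
\frac d{dt}\|\Delta_hr\|^2\le2\gamma\mu\|\Delta_hr\|^2+2\gamma L\|\Delta_h\hat\theta\|\|\Delta_hr\|
$$
almost everywhere. Integrate over $[s,s']$, divide by $h^2$, and let $h\to0$. As the solution is Lipschitz, dominated convergence gives (9).

For item 2), consider one interval $[s,s']=[s_i,s_i+\tau_i]$. Put $\Delta:=r(s')-r(s)$ and $F:=\hat J(\cdot,\hat\theta(s))$. Using (1), the convexity of $F+\frac\mu2\|\cdot\|^2$, and (8), in that order, we find
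$$
\begin{aligned}
\dot r(s)^\top\Delta&\ge-\gamma\nabla F(r(s))^\top\Delta\\
&\ge\gamma\big(F(r(s))-F(r(s'))\big)-\tfrac{\gamma\mu}2\|\Delta\|^2\\
&\ge\int_s^{s'}\|\dot r\|^2-\gamma L\int_s^{s'}\|\dot{\hat\theta}\|\int_s^{s'}\|\dot r\|-\tfrac{\gamma\mu}2\|\Delta\|^2.
\end{aligned}
$$
By Jensen's inequality, $\omega_i^2\le\tau_i^{-1}\int_s^{s'}\|\dot r(t)-\dot r(s)\|^2dt$. Expand the square, insert the preceding bound, and apply the Cauchy–Schwarz inequality. This gives
$$
\begin{aligned}
\omega_i^2\le{}&\frac1{\tau_i}\int_s^{s'}\big(\|\dot r(s)\|^2-\|\dot r(t)\|^2\big)dt+\gamma\mu\int_s^{s'}\|\dot r\|^2\\
&+2\gamma L\Big(\int_s^{s'}\|\dot{\hat\theta}\|^2\Big)^{1/2}\Big(\int_s^{s'}\|\dot r\|^2\Big)^{1/2}.
\end{aligned} \tag{22}
$$
By (5), the last two terms sum over $i$ to at most $\gamma\mu W+C\gamma\sqrt W$.

For the first term, define on $\mathcal T$
$$
Q(t):=2\gamma\int_0^t\big(\mu\|\dot r\|^2+L\|\dot{\hat\theta}\|\|\dot r\|\big)-\|\dot r(t)\|^2.
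$$
By (9), $Q$ is nondecreasing. Its total increase is at most $C(\gamma^2+\gamma\mu W+\gamma\sqrt W)$. Since $\mu\ge0$, we have $\|\dot r(s)\|^2-\|\dot r(t)\|^2\le Q(t)-Q(s)$ for $s\le t$ in $\mathcal T$. The intervals do not overlap, so the first terms in (22) sum to at most the total increase of $Q$. This proves (10). ∎

### B. Proof of Lemma 4

The chosen constants give $\phi=0$. Hence $\dot p=0$ in (13), and the other estimator equations and the switching rule agree with (15). It remains to check the projection.

Let $n:=g-[g]_{T_P(x,y)}$. Then $n\in N_P(x,y)$ and $\|n\|\le2$. For $l\ne j$, put $b^*:=\max\{b,b_l\}$. Every $(x',y')\in P_l$ is within distance $2b^*$ of $P$, so
$$
n^\top\big((x',y')-(x,y)\big)\le4b^*.
$$
Since $(\sqrt{b_l}-\sqrt b)^2\ge b^*/4$, we also have
$$
-\nabla_\xi V^\top(\xi^l-\xi^j)=-z(b_l-b)-24\big(\sqrt{b_l}-\sqrt b\big)^2\le-4b^*.
$$
Thus $(n,-\nabla_\xi V)$ has a nonpositive inner product with $r'-r$ for every $r'\in P_l\times\{\xi^l\}$. The same is true for $l=j$, because $n\in N_P(x,y)$. Therefore this vector belongs to $N_{\mathcal R}(r)$. It is orthogonal to the tangent vector $([g]_{T_P(x,y)},0)$, and the two add up to $-\nabla_rV$. The claim follows from (1). ∎

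### C. Proof of Lemma 5

The right-hand side of (21) belongs to the tangent cone. Let $n$ be the result of subtracting it from $(G,0)$. Then $n$ is orthogonal to the edge, and its horizontal part is
$$
G_1+\mathrm iG_2\frac{\eta^2}{\ell^2+\eta^2}.
$$
The argument of this number lies in $[0,\alpha/2]$, since its tangent is at most $G_2\eta^2/(G_1\ell^2)\le\ell/2\le\tan(\alpha/2)$.

The upper vertices have the arguments $\alpha/2+2l\alpha$, and the lower vertices have the arguments $-\alpha/2+2l\alpha$. Hence the terminal vertex of the edge maximizes the inner product with $n$ among the upper vertices, and the initial vertex does so among the lower ones. The two maxima are equal because $n$ is orthogonal to the edge. Thus $n$ is normal to $P$ along the whole edge, and (1) gives (21). ∎
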